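\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\xx}{\mathbb{X}}
\newcommand{\act}{\mathbb{A}}
\newcommand{\KK}{\mathbf{K}}

\title{Unsynchronized Learning in General-Sum Stochastic Games:\\ An Exact Timing Condition for Rationality and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning algorithms for stochastic games often restrict the times at which players revise their policies. We ask which restrictions are needed for learning that is convergent and rational: play must reach approximate equilibrium from any fully mixed initial policies, and if some players stop revising, the others must reach approximate equilibrium among themselves. A timing model lists the groups that may revise arbitrarily often while everyone else stands still; revision times are not announced in advance. We prove that such learning is possible, at every positive accuracy, in all finite discounted communicating stochastic games on a given interaction network if and only if every strongly connected set of players contains a \emph{pacemaker}, a member that belongs to no listed group omitting another member. On the complete network, this says that the listed groups are nested. Under the condition, a single algorithm reaches a stationary approximate equilibrium almost surely in finite time. It observes no opponent's actions and knows neither the game, the network, nor the timing model. When the condition fails, every rational rule, even a centralized one that knows the game, can be kept away from approximate equilibrium forever in some game, with probability arbitrarily close to one.
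\end{abstract}

\section{Introduction}

When several agents learn in one environment, each of them changes the problem that the others are trying to solve. A common remedy in multi-agent reinforcement learning (MARL) is to hold policies fixed over long exploration phases and to revise them only between phases \cite{FY06,GL,AY}. In most of this literature, all agents use the same phases.

Yongacoglu, Arslan and Y\"uksel \cite{YAY} showed that common phases are not essential. Their unsynchronized Q-learners reach equilibrium with high probability under two structural hypotheses: the game is weakly acyclic, and all phase lengths lie in one interval $[T,RT]$. The learning parameters must be tuned to the game and to $R$. The aims behind their work are those of Bowling and Veloso \cite{BV}. A learning rule should be \emph{convergent} when everyone uses it, and \emph{rational}, in that it learns to best-respond to opponents who cease to adapt.

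This paper asks how much coordination of timing these two aims require once weak acyclicity is dropped. Some is required. Suppose that two players of matching pennies revise in long alternating bursts. During a burst, the active player cannot know whether its opponent will ever revise again, so rationality drives it to a nearly pure best response. Play then cycles forever. We show that, within a broad family of timing assumptions, obstructions of this kind are the only ones.

We describe a timing assumption by the family of groups that may revise arbitrarily often while all other players stand still. A member of a set $S$ is a \emph{pacemaker} of $S$ if every such group that contains it contains all of $S$. Our main result is that rational and convergent learning of approximate equilibria is possible in all communicating stochastic games on a network exactly when every strongly connected set has a pacemaker. Three consequences of the analysis illustrate its scope.

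\textit{Unrestricted interaction.} If any player may affect any other, the permitted groups must be nested. Thus half of the bounded ratio hypothesis of \cite{YAY} suffices. Of any two players, one must revise boundedly often per phase of the other. Nobody needs to know which one, or the bound.

\textit{Sparse interaction.} Suppose that players are sorted into timescales, with no timing constraint inside a timescale. On an undirected network, the least number of timescales that permits learning is the tree-depth of the network.

\textit{Privately chosen phases.} Suppose that each player chooses nondecreasing phase lengths that grow faster than logarithmically and have bounded successive ratios. Then our algorithm converges in every communicating stochastic game, with no relation imposed between the choices of different players.

\medskip
\noindent\textbf{Contributions:} Theorem~\ref{thm:main} gives the characterization. Its positive half, Theorem~\ref{thm:converge}, proves almost sure convergence to approximate equilibrium for players who see only the state, their own actions and their own costs. It needs no acyclicity, potential, symmetry or genericity, and each player sets its parameters alone. Its negative half, Theorem~\ref{thm:impossible}, applies to all rules that cannot foresee revision times. Our target differs from that of \cite{YAY}. General games need not have deterministic equilibria, so we seek randomized $\epsilon$-equilibria, and Proposition~\ref{prop:exact} shows that a positive $\epsilon$ is unavoidable in this setting. We prove no rate of convergence.

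\medskip
\noindent\textbf{Notation:} All norms are maximum norms. Time intervals are intervals of integers. For finite sets $A$ and $B$, $\mathcal P(A|B)$ is the set of stochastic kernels from $B$ to $A$.

\medskip
\noindent\textbf{Terminology:} A nonempty set of vertices of a directed graph is \emph{strongly connected} if the subgraph it induces is strongly connected. Singletons qualify. \emph{Components} are strongly connected components.

\subsection{Organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:algorithm} contains the algorithm and the results. Section~\ref{sec:overview} outlines the convergence proof, which occupies Section~\ref{sec:proof}. The remaining results are proved in Section~\ref{sec:rest}, and Section~\ref{sec:conclusions} concludes. An appendix collects notation.

\section{Model}\label{sec:model}

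A stochastic game has players $\NN=\{1,\dots,N\}$, a finite state set $\xx$ and a transition kernel $P$. Player $i$ has a finite action set $\act^i$ with at least two elements, a stage cost $c^i(x,\mathbf a)\in[0,1]$ and a discount factor $\gamma^i\in[0,1)$. Its stationary policies form the set $\Pi^i=\mathcal P(\act^i|\xx)$. A policy is \emph{soft} if all its entries are positive.

At time $t\ge0$, player $i$ has a policy $\phi^i_t\in\Pi^i$ in force. Let $\HH_t$ be generated by everything that has occurred up to and including the state $x_t$ and the joint policy $\phi_t$. Given $\HH_t$, the actions $a^i_t\sim\phi^i_t(\cdot|x_t)$ are independent, and then $x_{t+1}\sim P(\cdot|x_t,\mathbf a_t)$. As in \cite{YAY}, a \emph{local action learner} sees the states, its own actions and its own realized costs. It does not know the cost functions or $P$.

The game is \emph{communicating} if the state process is irreducible when all players choose actions uniformly at random. This is equivalent to the assumption on the transition kernel in \cite{YAY}.

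\subsection{Local Models and Networks}

Against stationary opponents, player $i$ faces a Markov decision problem (MDP). For a joint policy $\pi$, the \emph{local model} $m^i(\pi)$ is the vector of this MDP's expected costs $\bar c(x,a^i)$ and transition probabilities $\bar P(y|x,a^i)$. It is polynomial in $\pi$ and does not depend on $\pi^i$.

For any MDP $m$ on $\xx\times\act^i$ with costs in $[0,1]$, let $J^i_m(\sigma,x)$ be the $\gamma^i$-discounted cost of the policy $\sigma$ from the state $x$. Define the \emph{regret}
\[
g^i(\sigma,m):=\max_{x\in\xx}\Big[J^i_m(\sigma,x)-\min_{\sigma'\in\Pi^i}J^i_m(\sigma',x)\Big],
\qquad g^i(\pi):=g^i\big(\pi^i,m^i(\pi)\big).
\]
Player $i$ is \emph{$\epsilon$-best-responding} at $\pi$ if $g^i(\pi)\le\epsilon$. If all players are, $\pi$ is an \emph{$\epsilon$-equilibrium}.

\begin{definition}
A \emph{network} is a loopless directed graph $D$ on $\NN$. A game is \emph{on $D$} if $m^i$ does not depend on $\pi^j$ whenever $j\to i$ is not an edge.
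\end{definition}

Every game is on the complete network. A player whose action affects the state transitions has an edge to every other player.

\subsection{Schedules and Timing Models}

A \emph{schedule} gives each player a deterministic set of positive times, finite or infinite, called its \emph{opportunities}. We require $\phi^i_t=\phi^i_{t-1}$ unless $i$ has an opportunity at $t$. The \emph{active set} of a time interval is the set of players with an opportunity in it. A nonempty group $F$ \emph{runs alone for $R$ rounds} if some $R$ consecutive intervals all have active set $F$.

\begin{definition}
A \emph{timing model} is a family $\FF$ of nonempty subsets of $\NN$ with $\NN\in\FF$. A schedule is \emph{$\FF$-admissible} if, for some $R$, every group that runs alone for $R$ rounds belongs to $\FF$. A player $s\in S$ is a \emph{pacemaker} of $S$ if every $F\in\FF$ that contains $s$ contains $S$.
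\end{definition}

The schedules of \cite{YAY} are admissible for the smallest model, $\FF=\{\NN\}$. The largest model admits every schedule.

\subsection{Rational and Convergent Rules}

A \emph{rule} is any randomized procedure that chooses the players' policies at their opportunities, starting from a given $\phi_0$. It may know the game, observe the entire past and act centrally. It learns of opportunities only as they occur, so the law of play up to time $t$ depends only on the schedule up to time $t$.

\begin{definition}\label{def:goals}
Fix $D$, $\FF$ and $\epsilon>0$. Consider the requirement that, in every communicating game on $D$ and from every soft $\phi_0$,
\begin{equation}\label{eq:goal}
\Pr\big(g^i(\phi_t)\le\epsilon\big)\to1\quad\text{for each player $i$ with infinitely many opportunities.}
\end{equation}
A rule is \emph{$\epsilon$-convergent} if this holds for all $\FF$-admissible schedules in which every player has infinitely many opportunities. It is \emph{$\epsilon$-rational} if this holds for all other $\FF$-admissible schedules.
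\end{definition}

For two players, $\epsilon$-rationality asks for an approximate best response to an opponent who eventually stops revising. For more players, it asks the same of a whole group that continues after the others have stopped.

\section{Related Work}\label{sec:related}

\subsection{Rationality and Convergence}

The two aims were formulated in \cite{BV}. Conitzer and Sandholm \cite{CS} meet them in repeated games, using observed actions, common epochs and an equilibrium computed in advance. Decentralized algorithms with both properties are known for two-player zero-sum stochastic games \cite{Sayin,Cai}. Etesami \cite{Etesami} gives finite-time guarantees without coordination in games that have an approximate potential. Leslie and Collins \cite{LC} showed that placing players on different timescales can produce convergence in games where other dynamics cycle. To our knowledge, no earlier work characterizes the timing assumptions under which both aims can be met in general-sum games.

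\subsection{Regret Testers and Hypothesis Testers}

Random search stopped by a statistical test underlies regret testing \cite{FY06,GL} and its extension to stochastic games \cite{Sat}. These algorithms use common phases. Marden et al.\ \cite{Marden} suggested that inertia could replace common phases, and \cite{YAY} proved this for weakly acyclic games under the bounded ratio hypothesis.

Our algorithm takes from Foster and Young \cite{FY03} the idea of keeping a model until the data reject it; see Wang and Wu \cite{WW} for a recent use of hypothesis testing in Markov games. It takes from Young \cite{Young} the use of moods and benchmarks, by which a change in one player's behaviour can unsettle another. Bounding the number of lucky draws needed for success is the scheduler-luck method of Dolev, Israeli and Moran \cite{DIM}. What is new in our proof is a recursive plan that keeps this number bounded when revision rates are arbitrarily far apart.

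\subsection{Impossibility Results}

The impossibility theorems of Hart and Mas-Colell \cite{HM} rest on ignorance of other players' payoffs and on limited recall. Jaggard et al.\ \cite{Jaggard} prove that a class of bounded-recall dynamics can oscillate under asynchrony when there are several equilibria. Theorem~\ref{thm:impossible} limits neither information about the game nor memory, but it assumes rationality. Its mechanism, that a slow participant cannot be told from a stopped one, is familiar from Fischer, Lynch and Paterson \cite{FLP}. Our timing models adapt the adversaries of Delporte-Gallet et al.\ \cite{DFGT}, and the game we use extends the three-player matching pennies of Jordan \cite{Jordan}.

\section{Unsynchronized Benchmark Testing}\label{sec:algorithm}

In Algorithm~\ref{algo}, a player is either \emph{searching} or \emph{content}. A content player keeps its policy for as long as its estimated local model stays near a stored benchmark. At each revision, a searching player draws one of the following \emph{options}:
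\[
\textsc{wait},\qquad
\textsc{move}(\sigma)\ \text{ for }\sigma\in\Lambda^i,\qquad
\textsc{settle}(\eta)\ \text{ for }\eta\in\{2^{-n}:n\ge1\},\ \eta\le\frac{\delta^i}{2L^i}.
\]
Here $\delta^i$ is the player's desired accuracy and $L^i:=2|\xx|/(1-\gamma^i)^2$. We write $\Pi^i_\rho$ for the set of policies whose entries are all at least $\rho^i$, and $\Lambda^i$ for the set of its points with rational entries.

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Set parameters:} revision times $0=t^i_0<t^i_1<\cdots$, accuracy $\delta^i$, experimentation floor $\rho^i$, and a distribution $q^i$ on the options\;
\textbf{Initialize} the policy $\pi^i=\phi^i_0$, in the searching mood\;
\For{$k\ge0$}{
Play $\pi^i$ during the phase $[t^i_k,t^i_{k+1})$\;
Let $\widehat m^i_k$ list the average cost and next-state frequencies of each pair $(x,a^i)$ in this phase (use any cost in $[0,1]$ and any distribution for unvisited pairs)\;
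\If{content and $\|\widehat m^i_k-b^i\|>\eta^i$}{become searching\;}
\If{searching}{
Draw an option from $q^i$\;
On \textsc{wait}, do nothing\;
On \textsc{move}$(\sigma)$, set $\pi^i\leftarrow\sigma$\;
On \textsc{settle}$(\eta)$, if $g^i(\pi^i,\widehat m^i_k)\le\delta^i/2$, set $b^i\leftarrow\widehat m^i_k$, $\eta^i\leftarrow\eta$ and become content\;
}
}
\caption{Unsynchronized Benchmark Testing (player $i$)}\label{algo}
\end{algorithm}

\subsection{Assumptions}

Let $\LL\subseteq\NN$ be a set of \emph{learners}, who run Algorithm~\ref{algo} with infinitely many deterministic revision times. The other players are \emph{outsiders}, and their policies may depend on the past in any way.

\subsubsection{Assumption on algorithmic parameters}

\begin{assumption}\label{as:private}
For each learner $i$:
\begin{itemize}
\item[(i)] $\delta^i\in(0,1)$, $\ 0<\rho^i\le\delta^i(1-\gamma^i)^2/(8|\act^i|)$, and $\phi^i_0\in\Pi^i_\rho$;
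\item[(ii)] $q^i$ gives every option positive probability, and each draw uses fresh independent randomness;
\item[(iii)] the phase lengths $T^i_k:=t^i_{k+1}-t^i_k$ satisfy $T^i_k/\log k\to\infty$.
\end{itemize}
\end{assumption}

Each player can check these conditions alone. Any soft initial policy is allowed if $\rho^i$ is small enough. When opportunities come from a schedule, a player secures (iii) by \emph{thinning}: after revising at time $t$, it next revises at its first later opportunity $t'\ge t+\sqrt t$. Then $T^i_k\ge\sqrt k$.

\subsubsection{Assumption on revision times}

For nonempty $S\subseteq\LL$, let $\tau_S(t)$ be the first time by which every member of $S$ has revised strictly after $t$. We call $(t,\tau_S(t)]$ a \emph{round} of $S$. The map $\tau_S$ is nondecreasing, and $\tau^n_S$ denotes its $n$th iterate.

\begin{assumption}\label{as:pace}
For every $n$ there is $M(n)<\infty$ with the following property. For every $t$ and every $S\subseteq\LL$ that is strongly connected in $D$, some member of $S$ revises at most $M(n)$ times in $(t,\tau^n_S(t)]$.
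\end{assumption}

The member may change with $t$, and the other members may be arbitrarily fast.

\subsection{Theorem Statements}

\begin{theorem}\label{thm:main}
For a network $D$ and a timing model $\FF$, the following are equivalent.
\begin{itemize}
\item[(a)] Every strongly connected set of $D$ has a pacemaker.
\item[(b)] For every $\epsilon\in(0,1)$, Algorithm~\ref{algo}, run by all players with thinning, with $\delta^i\le\epsilon$ and under Assumption~\ref{as:private}(i)--(ii), is $\epsilon$-rational and $\epsilon$-convergent.
\item[(c)] For $\epsilon=1/(8N)$, some rule is $\epsilon$-rational and $\epsilon$-convergent.
\end{itemize}
\end{theorem}

Thus local action learners succeed under every timing model in which a fully informed central planner can succeed. Each direction holds in a stronger form.

Let $\Omega^*$ be the event that the outsiders' policies converge, and that their limits make the state process irreducible when the learners choose actions uniformly. In a communicating game, $\Omega^*$ holds if the limits exist and are soft, and in particular if there are no outsiders.

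\begin{theorem}\label{thm:converge}
Consider a stochastic game on $D$, and let Assumptions~\ref{as:private} and~\ref{as:pace} hold. Almost surely on $\Omega^*$, each learner changes its policy only finitely many times, and $\phi_\infty:=\lim_t\phi_t$ satisfies $g^i(\phi_\infty)\le\delta^i$ for all $i\in\LL$.
\end{theorem}

\begin{theorem}\label{thm:impossible}
Suppose that some strongly connected set of $D$ has no pacemaker, and let $\epsilon=1/(8N)$. There are a one-state game on $D$ and a soft $\phi_0$ with the following property. For every $\epsilon$-rational rule and every $\theta>0$, there is an $\FF$-admissible schedule, giving every player infinitely many opportunities, under which
\[
\Pr\big(\phi_t\text{ is an $\epsilon$-equilibrium for some }t\ge0\big)\le\theta .
\]
\end{theorem}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] On the complete network, the conditions of Theorem~\ref{thm:main} hold if and only if $\FF$ is totally ordered by inclusion.
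\item[(b)] Give each player a level $h(i)$, and let $\FF$ consist of the nonempty $F$ such that $i\in F$ and $h(j)<h(i)$ imply $j\in F$. The conditions hold if and only if $h$ has a unique maximizer on every strongly connected set.
\item[(c)] Let all players run Algorithm~\ref{algo} under Assumption~\ref{as:private}, with $T^i_k\le T^i_{k+1}\le C^iT^i_k$ for private constants $C^i$. In every communicating stochastic game, play is almost surely absorbed in finite time at a $(\max_i\delta^i)$-equilibrium.
\end{itemize}
\end{corollary}

On an undirected network, the functions $h$ in (b) are the vertex rankings, and the least number of levels in one is the tree-depth \cite{NO}. It is $2$ for a star, $\lceil\log_2(N+1)\rceil$ for a path and $N$ for the complete network.

\begin{proposition}\label{prop:exact}
Let $N=2$ and let $\FF=\{\{1\},\{1,2\}\}$, which is nested. No pair of local action learners makes $g^i(\phi_t)\to0$ in probability for each player with infinitely many opportunities, in all one-state games and under all $\FF$-admissible schedules.
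\end{proposition}

\section{Proof Overview}\label{sec:overview}

To prove Theorem~\ref{thm:converge}, we show that from any late time, a bounded number of lucky draws ends all searching. Under a bounded ratio, as in \cite{YAY}, one can ask dissatisfied players to be lucky enough to wait while another player moves. Here a fast player may revise arbitrarily often before a slow one revises at all, so the probability of such waiting has no positive lower bound.

Fast players must therefore be \emph{content} while they wait, since a content player draws nothing. We place them at a temporary equilibrium of the game they face, with a tolerance small enough that a neighbour's next move wakes them. In a strongly connected set, the slow member supplied by Assumption~\ref{as:pace} moves once, to its part of a chosen equilibrium, and then waits. The other members split into components, which are treated recursively and restarted whenever a player who influences them moves.

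Lemma~\ref{lem:estimates} controls estimation error. Lemma~\ref{lem:nets} finds finitely many policies whose use is noticed by every player they affect, even in degenerate games. Lemmas~\ref{lem:tests} and~\ref{lem:plan} show that the recursion ends after boundedly many draws. L\'evy's zero-one law completes the proof.

\section{Proof of Theorem~\ref{thm:converge}}\label{sec:proof}

\subsection{Additional Notation and Constructions}

The joint policy always lies in the compact set $\KK:=\prod_{i\in\LL}\Pi^i_\rho\times\prod_{j\notin\LL}\Pi^j$. Define
\[
w_0:=0,\qquad w_n:=2(1+w_{n-1})^n,\qquad W:=1+Nw_{N+1},\qquad M:=M(4w_N).
\]

Given a \emph{base point} $\bar\pi\in\KK$ and $U\subseteq\LL$, put
\[
\KK_U:=\{\pi\in\KK:\pi^j=\bar\pi^j\text{ for all }j\notin U\}.
\]
Let $D_U$ be the directed graph on $U$ with an edge $j\to i$ when the restriction of $m^i$ to $\KK_U$ depends on $\pi^j$. It is a subgraph of $D$, and it grows with $U$. On $\KK_U$, the model $m^i$ of a player $i\in U$ is a function of the policies of its in-neighbours in $D_U$.

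\subsection{Supporting Results on Local Models}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] The function $g^i(\sigma,m)$ is continuous, and it is $L^i$-Lipschitz in $m$.
\item[(b)] For $\pi\in\KK$ and $C\subseteq\LL$, there is $\pi_*\in\KK$ that agrees with $\pi$ outside $C$ and has $g^i(\pi_*)\le\delta^i/8$ for all $i\in C$.
\end{itemize}
\end{lemma}

\begin{proof}
Values are continuous in $(\sigma,m)$ and lie in $[0,1/(1-\gamma^i)]$. Subtracting the evaluation equations of $\sigma$ in two models gives
\[
\|J^i_m(\sigma,\cdot)-J^i_{m'}(\sigma,\cdot)\|\le|\xx|\,\|m-m'\|/(1-\gamma^i)^2 .
\]
This proves (a).

For (b), fix the players outside $C$ at $\pi$. Replace the action of each $i\in C$, independently with probability $|\act^i|\rho^i$, by a uniform action. This defines a finite discounted stochastic game among $C$, whose stationary policies correspond to the sets $\Pi^i_\rho$. By Fink's theorem \cite{Fink}, it has a stationary joint policy at which every player is optimal from every initial state. Perturbing an unconstrained optimal policy in this way raises its cost by at most $|\act^i|\rho^i/(1-\gamma^i)^2\le\delta^i/8$. The regret of an optimal policy in $\Pi^i_\rho$ is therefore no larger.
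\end{proof}

By uniform continuity, fix $r>0$ such that for $\pi,\pi'\in\KK$ and $i\in\LL$,
\begin{equation}\label{eq:r}
\|\pi-\pi'\|\le r\quad\Longrightarrow\quad|g^i(\pi)-g^i(\pi')|\le\delta^i/8 .
\end{equation}

\begin{lemma}\label{lem:estimates}
Almost surely on $\Omega^*$, for each learner $i$ there are numbers $e^i_k\to0$ such that, for every vector $v$,
\[
\|\widehat m^i_k-v\|\le e^i_k+\max_{t^i_k\le t<t^i_{k+1}}\|m^i(\phi_t)-v\| .
\]
\end{lemma}

\begin{proof}
For any bounded martingale difference sequence, the sum over the $k$th phase of $i$ is almost surely $o(T^i_k)$. This follows from the Azuma--Hoeffding inequality, Assumption~\ref{as:private}(iii) and the Borel--Cantelli lemma. We apply it three times. Let $n_k(\cdot)$ count visits during the phase.

On $\Omega^*$ there is $\kappa\in(0,1)$ such that, for all large $t$, each possible transition $x\to y$ of the irreducible limiting chain has probability at least $\kappa$ under $\phi_t$. Hence $n_k(y)\ge\kappa n_k(x)-o(T^i_k)$ for each such transition. Some state has at least $T^i_k/|\xx|$ visits, so every state has at least $\kappa^{|\xx|}T^i_k/|\xx|-o(T^i_k)$. Likewise, $n_k(x,a)\ge\rho^in_k(x)-o(T^i_k)$. Thus $\liminf_kn_k(x,a)/T^i_k>0$ for every pair $(x,a)$.

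Fix a coordinate of the local model belonging to $(x,a)$. Let $Z_t$ be the corresponding observation, a cost or a next-state indicator, and let $z_t$ be that coordinate of $m^i(\phi_t)$. Then $\mathbf 1\{x_t=x,a^i_t=a\}(Z_t-z_t)$ is a bounded martingale difference. So the coordinate of $\widehat m^i_k$ differs by $o(1)$ from the average of $z_t$ over the visits to $(x,a)$.
\end{proof}

\begin{lemma}\label{lem:nets}
For every base point $\bar\pi$, there are finite sets $\Gamma^i\subset\Lambda^i\setminus\{\bar\pi^i\}$, $i\in\LL$, and a tolerance $\eta$ available to all learners, with the following properties.
\begin{itemize}
\item[(a)] Every point of $\Pi^i_\rho$ is within $r$ of at least $W$ points of $\Gamma^i$.
\item[(b)] Let $i\in U\subseteq V\subseteq\LL$. Let $\pi\in\KK_U$ have $\pi^j\in\Gamma^j$ for $j\in U$, and let $\tilde\pi\in\KK_V$ have $\tilde\pi^j\in\Gamma^j$ for $j\in V$. If $\pi^j\ne\tilde\pi^j$ for some in-neighbour $j$ of $i$ in $D_V$, then $\|m^i(\pi)-m^i(\tilde\pi)\|\ge2\eta$.
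\end{itemize}
\end{lemma}

\begin{proof}
Take a finite $r/2$-net of $\Pi^i_\rho$. To each net point attach $W$ variable points, ranging over the part of the relative interior of $\Pi^i_\rho$ at distance less than $r/2$ from it. Let $\Gamma^i$ consist of these points. Then (a) holds whenever they are distinct.

For each of the finitely many instances of (b), $m^i(\pi)-m^i(\tilde\pi)$ is a polynomial map of the variable points. It is not identically zero, because $m^i(\tilde\pi)$ depends on the variable $\tilde\pi^j$, which does not occur in $m^i(\pi)$. Hence, on a dense open set of choices, all these differences are nonzero, and the points of each $\Gamma^i$ differ from one another and from $\bar\pi^i$. Choose rational points in this set, and then choose $\eta$ small enough.
\end{proof}

For each base point, choose $\zeta>0$ such that changing a joint policy by at most $2\zeta$ changes every local model by at most $\eta/8$. Cover $\KK$ by finitely many balls $\{\pi:\|\pi-\bar\pi\|<\zeta\}$. From now on we use only their centres as base points.

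Call a time $t_0$ \emph{regular} if two conditions hold, with minima taken over these base points. Every outsider's policy stays forever within $\min\zeta$ of its value at $t_0$, and $e^i_k\le\min\eta/8$ for all learners' phases that begin at or after $t_0$. By Lemma~\ref{lem:estimates}, almost surely on $\Omega^*$, all large times are regular.

\subsection{A Supporting Result Controlling the Number of Draws}

Fix a time $t_0$ and a base point whose ball contains $\phi_{t_0}$. We describe a \emph{plan}, which prescribes an outcome for every draw after $t_0$. The plan is a device of the analysis and is unknown to the players.

Let $U_t$ be the set of learners who have drawn an option during $(t_0,t]$. A point of $\Gamma^i$ is \emph{fresh} if player $i$ has not moved to it since $t_0$. At its first draw after $t_0$, a learner is told to move to a fresh point. Its later draws are governed by a tree of \emph{tasks}, which is discarded and rebuilt whenever $U_t$ grows. We describe the tree over a period in which $U_t=U$. All graph notions refer to $D_U$.

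An \emph{input} of $C\subseteq U$ is a player in $U\setminus C$ with an edge into $C$. A \emph{target} for $C$ at time $t$ is a point $\pi_*\in\KK_U$ such that
\[
g^i(\pi_*)\le\delta^i/8\ \text{ for all }i\in C,
\qquad
\|\phi^j_t-\pi^j_*\|\le r\ \text{ for all inputs $j$ of }C .
\]
Targets exist by Lemma~\ref{lem:basic}(b).

A task opened at time $u$ consists of a strongly connected set $C$, a target $\pi_*$ for $C$, and a \emph{leader} $s\in C$. We use Assumption~\ref{as:pace} to choose a leader who revises at most $M$ times in $(u,\tau_C^{4w_N}(u)]$. The \emph{child sets} of the task are the components of $C\setminus\{s\}$. At the top of the tree is a root, opened at the start of the period. It has no leader or target, and its child sets are the components of $U$. The plan has three rules.

\begin{itemize}
\item[(P1)] When a task or the root is opened, a task is opened for each of its child sets that has a restless member, as defined below. Afterwards, while the parent remains open, a new task is opened for a child set whenever an input of that set moves. Any task still open for that set is then cancelled, along with its descendants.
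\item[(P2)] A new task inherits its parent's target if this is a target for its own set. Otherwise it receives any target.
\item[(P3)] At its first draw after its task opens, the leader $s$ is told to move to a fresh point within $r$ of $\pi^s_*$. Consider a later draw, ending a phase $[u',t)$. If no child task is open and no in-neighbour of $s$ moved during $(u',t)$, then $s$ is told to \textsc{settle}$(\eta)$, and the task \emph{closes}. Otherwise $s$ is told to wait.
\end{itemize}

Prescriptions at time $t$ are read from the tree as it stood at $t-1$. After all revisions at $t$, closed tasks are removed and (P1) is applied from the top down. In any case not covered, the prescription is \textsc{wait}. All free choices are made by fixed conventions.

It remains to define restlessness. A player $i\in U_t$ is \emph{at rest} at time $t$ if it is content and no in-neighbour of $i$ in $D_{U_t}$ has moved during $(u,t]$, where $u$ is the start of the phase that produced its benchmark. Otherwise it is \emph{restless}. A restless player remains restless until it settles again.

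\begin{lemma}\label{lem:tests}
Let $t_0$ be regular. The following hold for members of $U_t$, as long as all earlier draws after $t_0$ have obeyed the plan.
\begin{itemize}
\item[(a)] A player at rest at time $t-1$ remains content at time $t$ and draws nothing.
\item[(b)] Suppose that a player is restless at the start of its phase $[u',t)$, and that during $(u',t)$ no in-neighbour moves and $U$ does not grow. Then the player draws at time $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi_t\in\KK_{U_t}$ agree with $\phi_t$ on $U_t$, and call $m^i(\psi_t)$ the \emph{view} of player $i$. Learners outside $U_t$ still use their policies from time $t_0$, so $\|\phi_t-\psi_t\|\le2\zeta$. If the view equals $v$ throughout a phase that begins at or after $t_0$, then regularity gives
\begin{equation}\label{eq:view}
\|\widehat m^i_k-v\|\le\eta/4 .
\end{equation}
By (P3), a content member of $U_t$ has tolerance $\eta$, and it obtained its benchmark in such a phase, say one starting at $u$. Hence $\|b^i-m^i(\psi_u)\|\le\eta/4$.

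In case (a), the view has not changed since $u$. Any new estimate is within $\eta/2$ of $b^i$, and the test is passed.

In case (b), there is nothing to prove if the player is searching. If it is content, some in-neighbour $j$ moved during $(u,u']$. All moves are to fresh points, so $\psi^j_u\ne\psi^j_{u'}$. By Lemma~\ref{lem:nets}(b), the views at $u$ and $u'$ differ by at least $2\eta$. By \eqref{eq:view}, the new estimate differs from $b^i$ by at least $3\eta/2$. The player becomes searching and draws.
\end{proof}

\begin{lemma}\label{lem:plan}
Let $t_0$ be regular and put $M^*:=N+Nw_{N+1}M$. If the first $M^*$ draws after $t_0$ obey the plan, or all of them do when there are fewer, then there are at most $M^*$ draws after $t_0$.
\end{lemma}

\begin{proof}
Order simultaneous draws by player index. Steps 1--4 concern a period with fixed $U$, up to any time through which the plan has been obeyed. We list the child sets $C_1,\dots,C_p$ of a task so that no edge leads from a later set to an earlier one. An input of $C_l$ is then the leader $s$, a member of an earlier child set, or an input of $C$. A move by an input of $C$ cancels the task.

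\medskip
\noindent\emph{Step 1: A task with $|C|\le n$ and all the descendants it ever has number at most $w_n$.}

We use induction on $n$. Let $d_l$ count the tasks opened for $C_1,\dots,C_l$ under this task, together with their descendants, and let $d_0=0$. Each task produces at most one move by its leader. So at most $2+d_{l-1}$ tasks are opened for $C_l$: one initially, one when $s$ moves, and one for each move in an earlier child set. Therefore
\[
2+d_l\le(2+d_{l-1})(1+w_{n-1}),
\]
and $1+d_p\le w_n$. The same count gives at most $w_{N+1}$ tasks under the root. Since $U_t$ takes at most $N$ nonempty values, there are at most $Nw_{N+1}$ tasks in all. Each player thus moves at most $W$ times, and Lemma~\ref{lem:nets}(a) supplies all the fresh points required.

\medskip
\noindent\emph{Step 2: When a task closes, every member of $C$ has moved since it opened and is within $r$ of its part of $\pi_*$. Moreover, the leader becomes content.}

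We use induction on $|C|$. The first claim holds for $s$ by (P3). Suppose that it holds for $C_1,\dots,C_{l-1}$. Since $C$ is strongly connected, $C_l$ has an input in $C$, and this input has moved. Consider the last time before the closing at which an input of $C_l$ moved. A task for $C_l$ was opened then. All inputs of $C_l$ were by then within $r$ of $\pi_*$, so that task inherited $\pi_*$. It was not cancelled and is no longer open, so it closed. By induction, all members of $C_l$ moved and ended within $r$ of $\pi_*$. They have not moved since, because only leaders of open tasks move.

Let $\pi'$ agree with the policies in force just before the closing on $C$ and its inputs, and with $\pi_*$ elsewhere. Then $\pi'\in\KK_U$ and $\|\pi'-\pi_*\|\le r$, so $g^s(\pi')\le\delta^s/4$ by \eqref{eq:r}. The view of $s$ during its last phase was $m^s(\pi')$. By \eqref{eq:view} and Lemma~\ref{lem:basic}(a), its estimated regret is at most $\delta^s/4+L^s\eta/4<\delta^s/2$. Hence it becomes content.

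\medskip
\noindent\emph{Step 3: Every restless player leads an open task.}

We show by induction on time that, under the root or an open task, a child set $C'$ with no open task has all its members at rest. The claim then follows by descending the tree.

The statement holds when the parent opens, by (P1). Consider a later time $t$ at which $C'$ has no open task. No input of $C'$ moved at $t$, again by (P1). There are two cases.

If $C'$ had no open task at $t-1$, its members were at rest. None of them moves at $t$, and they stay at rest by Lemma~\ref{lem:tests}(a).

Otherwise the task for $C'$ closed at $t$. It had no open child at $t-1$, so all members other than its leader were at rest. No member of $C'$ moves at $t$, so they stay at rest. The leader is at rest by (P3) and Step 2.

\medskip
\noindent\emph{Step 4: A task for $C$ opened at time $u$ is closed or cancelled by time $\tau_C^{4w_N}(u)$.}

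We first show that the leader $s$ of an open task with no open child is restless. Since settling would close the task, it suffices to show that $s$ has been restless at some time since the opening. At the opening, the task's set had a restless member; if the opening was caused by an input's move, an out-neighbour of that input is such a member. If this member is not $s$, take a shortest path from it to $s$ within the set. The child set containing the first vertex received a task. The last task of that child set has closed, so by Step 2 all its members have moved. The next child set along the path therefore received a task, and so on. Finally an in-neighbour of $s$ moved, which made $s$ restless.

Now define an \emph{event} to be a move or a closing in the given task or in one of its descendants, or the cancellation of the given task. By Step 1, the task ends after at most $2w_N$ events. It suffices to show that if it is open at time $t$, an event occurs in $(t,\tau_C^2(t)]$.

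Among the task and its open descendants, choose one with no open child. Its leader $s'$ is restless. Let $t_1<t_2\le\tau_C^2(t)$ be the next two revision times of $s'$, and suppose that no event occurs in $(t,t_2)$. Then no member or input of $C$ moves in that interval, and the part of the tree under consideration is unchanged. By Lemma~\ref{lem:tests}(b), $s'$ draws at $t_2$. By (P3), it is told to move or to settle, and either is an event.

\medskip
\noindent\emph{Step 5: Counting draws.}

At most $N$ draws are first draws. Any other draw, at a time $t$, is made by a player who was restless at $t-1$, by Lemma~\ref{lem:tests}(a). By Step 3, this player led a task open at $t-1$. By Step 4 and the choice of leaders, each task accounts for at most $M$ draws. Step 1 then gives at most $M^*$ draws through time $t$. This count uses obedience only at times before $t$, so an $(M^*+1)$st draw cannot occur.
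\end{proof}

\subsection{Proof of Theorem~\ref{thm:converge}}

Let $E_t$ be the event that the first $M^*$ draws after $t$, or all of them if there are fewer, obey the plan started at $t$. Each prescription is determined by the past and by the deterministic revision times. All prescriptions come from one finite set of options, because there are finitely many base points. Hence there is a constant $q>0$ such that
\[
\Pr(E_t\mid\HH_t)\ge q^{M^*}\qquad\text{for all }t .
\]
For fixed $n$ and all $t\ge n$, it follows that $\Pr(\bigcup_{u\ge n}E_u\mid\HH_t)\ge q^{M^*}$. By L\'evy's zero-one law, the left side converges almost surely to the indicator of $\bigcup_{u\ge n}E_u$. That event therefore has probability one. So, almost surely, $E_t$ occurs for infinitely many $t$.

Almost surely on $\Omega^*$, one of these times is regular, and Lemma~\ref{lem:plan} shows that there are finitely many draws. A searching player draws at every revision. Thus each learner is eventually content forever, with a fixed policy, benchmark $b^i$ and tolerance $\eta^i$. In particular $\phi_\infty$ exists, and $\widehat m^i_k\to m^i(\phi_\infty)$ by Lemma~\ref{lem:estimates}. All late tests are passed, so $\|m^i(\phi_\infty)-b^i\|\le\eta^i$. By Lemma~\ref{lem:basic}(a),
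\[
g^i(\phi_\infty)\le g^i(\phi^i_\infty,b^i)+L^i\eta^i\le\delta^i .\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:main} and the Remaining Results}\label{sec:rest}

\subsection{A Supporting Result on Pacemakers}

Say that $s$ is \emph{held back} by $j$ if the number of opportunities of $s$ is bounded over all intervals in which $j$ has none.

\begin{lemma}\label{lem:pace}
In an $\FF$-admissible schedule, a pacemaker $s$ of $S$ is held back by every $j\in S$. If both have infinitely many opportunities, the same is true of their revision times after thinning.
\end{lemma}

\begin{proof}
Let $R$ be the constant of admissibility. We claim that if an interval has at most $n$ active players and at least $R^n$ opportunities of $s$, then some group containing $s$ runs alone for $R$ rounds inside it. Cut the interval into $R$ consecutive pieces, each with at least $R^{n-1}$ opportunities of $s$. If all pieces have the same active set, we are done; this is always so when $n=1$. Otherwise some piece has at most $n-1$ active players, and induction applies.

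The group so obtained belongs to $\FF$ and contains $s$, so it contains $j$. Thus an interval without opportunities of $j$ has fewer than $R^N$ opportunities of $s$.

Now let $t<t'$ be consecutive revision times of $j$ after thinning. The interval $(t,t+\sqrt t)$ contains at most one revision of $s$. The rest of $(t,t')$ contains no opportunity of $j$, and hence fewer than $R^N$ revisions of $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:impossible}}

Let $S$ be strongly connected with no pacemaker. Then $|S|\ge2$, and for each $s\in S$ there is $F_s\in\FF$ with $s\in F_s$ and $S\not\subseteq F_s$.

\medskip
\noindent\emph{The game.} By joining $|S|$ shortest paths, choose a closed walk $v_0\to v_1\to\cdots\to v_{n-1}\to v_0$ inside $S$ that visits every member at least once and at most $N$ times. Player $v_l$ controls a bit $\beta_l\in\{-1,1\}$, and a player's action is the vector of its bits. Put $\beta_{-1}:=-\beta_{n-1}$. The cost of a member of $S$ is the average of $(1-\beta_l\beta_{l-1})/2$ over its own bits. The other players have two actions and zero cost. This is a one-state game on $D$. We take the discount factors to be zero; positive ones would only multiply regrets by factors larger than one.

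Let $y_l$ be the mean of $\beta_l$ under a joint policy, and call the bit \emph{polarized} if $|y_l|\ge1/2$. Let $\phi_0$ be any soft joint policy in which all bits are polarized. Consecutive bits have different owners, so a player's regret is the average over its bits of the nonnegative numbers $(|y_{l-1}|-y_ly_{l-1})/2$. If $v_l$ is $\epsilon$-best-responding, then $|y_{l-1}|-y_ly_{l-1}\le2N\epsilon=1/4$. In that case,
\begin{equation}\label{eq:copy}
|y_{l-1}|\ge1/2\quad\Longrightarrow\quad y_l\operatorname{sign}(y_{l-1})\ge1/2 .
\end{equation}
Apply \eqref{eq:copy} once around the walk, starting from a polarized bit. Since $y_{-1}=-y_{n-1}$, we return to that bit with the opposite sign. Hence no $\epsilon$-equilibrium has a polarized bit.

\medskip
\noindent\emph{The schedule.} An \emph{$s$-block} is an interval in which exactly the members of $F_s$ have an opportunity at every time. A \emph{cycle} consists of one $s$-block for each $s\in S$, followed by one extra time at which exactly the players outside $S$ have an opportunity. We use schedules made of successive cycles, and also their truncations in which some block lasts forever.

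All of these are admissible with $R=2N+4$. To see this, suppose that $R$ consecutive intervals have active set $F$. If their union contains a whole cycle, then $F=\NN$. Otherwise the union meets at most two cycles, and so at most $2N+2$ blocks and extra times. At most $2N+1$ of the intervals cross a boundary between these, and at most two consist of an extra time. One interval therefore lies inside a block, and $F=F_s$ for some $s$.

We choose the block lengths in order. Suppose that the schedule is fixed up to the start of the $k$th block, an $s$-block. If this block lasted forever, the players in $S\setminus F_s$ would have finitely many opportunities. By $\epsilon$-rationality, there is a time $u_k$ in the block at which all members of $F_s$ are $\epsilon$-best-responding with probability at least $1-\theta2^{-k}$. End the block at $u_k$. The rule cannot see future opportunities, so this probability is the same under the completed schedule. In that schedule, every player has infinitely many opportunities.

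\medskip
\noindent\emph{The outcome.} With probability at least $1-\theta$, the event just described occurs at every $u_k$. Assume that it does, and that all bits are polarized when an $s$-block begins. The bits owned by $S\setminus F_s$ remain polarized throughout the block, and there is at least one such bit. At the end of the block, \eqref{eq:copy} carries polarization from these bits along the walk to all the others. The extra times change no bits. By induction, some bit is polarized at every time, and $\phi_t$ is never an $\epsilon$-equilibrium. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Clearly (b) implies (c). Theorem~\ref{thm:impossible} shows that (c) implies (a).

Assume (a), and fix a communicating game on $D$, a soft $\phi_0$ and an admissible schedule. Let $\LL$ be the set of players with infinitely many opportunities. The other players end with fixed soft policies, so $\Omega^*$ holds surely. Thinning gives Assumption~\ref{as:private}(iii).

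Let $S\subseteq\LL$ be strongly connected, with pacemaker $s$. In a round $(t,\tau_S(t)]$, some member of $S$ does not revise before the final time. By Lemma~\ref{lem:pace}, $s$ revises a bounded number of times in each round. This gives Assumption~\ref{as:pace}. By Theorem~\ref{thm:converge}, $\phi_t$ is almost surely eventually constant, with $g^i(\phi_t)\le\epsilon$ for all $i\in\LL$. This implies \eqref{eq:goal}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

(a) If $F,F'\in\FF$ are incomparable, choose $i\in F\setminus F'$ and $j\in F'\setminus F$. Then $\{i,j\}$ has no pacemaker. Conversely, let $\FF$ be nested and let $S$ be given. Let $F$ be the largest member of $\FF$ that does not contain $S$, or the empty set if there is none. Every member of $S\setminus F$ is a pacemaker.

(b) The smallest member of $\FF$ containing $s$ is $\{s\}\cup\{j:h(j)<h(s)\}$. It contains $S$ exactly when $s$ is the unique maximizer of $h$ on $S$.

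(c) We verify Assumption~\ref{as:pace} on the complete network. Let $C=\max_iC^i$. Given $S$ and $t$, let $s\in S$ have the longest phase in progress at $t$, and let $\ell$ be its length. Consider a phase of a member of $S$ in progress at time $t+u$. Either it was in progress at $t$, or its predecessor had length at most $\ell+u$. In both cases its length is at most $C(\ell+u)$. By induction, $\ell+\tau^n_S(t)-t\le(1+C)^n\ell$. The phases of $s$ from time $t$ onward have length at least $\ell$, so $M(n)=(1+C)^n+1$ suffices. Now apply Theorem~\ref{thm:converge}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:exact}}

Suppose that such learners exist. For $\vartheta\in(-1/2,1/2)$, consider the one-state game with actions $\pm1$, zero discount factors, uniform initial policies and costs
\[
c^1=\big(2-a^1(a^2-\vartheta)\big)/4,\qquad c^2=(1+a^1a^2)/2 .
\]
If $y^i$ is the mean action of player $i$, the regrets are
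\[
g^1=\big(|y^2-\vartheta|-y^1(y^2-\vartheta)\big)/4,\qquad g^2=\big(|y^1|+y^1y^2\big)/2 .
\]

Player 2 has countably many possible finite histories of actions, costs and opportunities. After each, its choice of $y^2$ is a function of its private randomness, and this function does not involve $\vartheta$. These countably many random variables have countably many atoms in all. Choose $\vartheta$ to be none of them. Then, under every schedule, almost surely $y^2\ne\vartheta$ at all times.

Give player 1 an opportunity at every time. Any such schedule is admissible. Suppose that the first $k$ opportunities of player 2 have been fixed. If there were no more, $g^1\to0$ would force $y^1\to\operatorname{sign}(y^2-\vartheta)$ in probability. Then $g^2$ would converge in probability to a limit of at least $(1-|\vartheta|)/2>1/4$. So at some later time, $\Pr(g^2>1/5)\ge1/2$. Place the next opportunity of player 2 after that time, and repeat. In the resulting schedule, player 2 has infinitely many opportunities and its regret does not tend to zero in probability. \hfill$\square$

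\section{Conclusions}\label{sec:conclusions}

We have characterized the timing models that permit rational and convergent learning of approximate equilibria in all communicating stochastic games on a network. Every strongly connected set must contain a player that cannot run ahead of the others without bound. When this holds, local action learners succeed with privately chosen parameters. When it fails, knowledge of the game and central control do not help.

The lower bound on the probability of our plan is extremely small, and it would be useful to know how the time to equilibrium depends on the timing model. It also remains to identify the individual games that stay learnable when a pacemaker is missing.

\appendix
\section{Glossary of Notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$\phi_t$ & Joint policy in force at time $t$\\
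$m^i$, $\widehat m^i_k$, $g^i$ & Local model, its estimate in phase $k$, and regret\\
$D$, $\FF$, $\LL$ & Network, timing model, and set of learners\\
$\delta^i$, $\rho^i$, $b^i$, $\eta^i$ & Accuracy, experimentation floor, benchmark, and tolerance\\
$\tau_S(t)$ & End of the round of $S$ that follows $t$\\
$\bar\pi$, $\Gamma^i$ & Base point, and the policies used by the plan\\
$U_t$ & Learners who have drawn since the plan began\\
$\KK_U$, $D_U$ & Joint policies equal to $\bar\pi$ outside $U$, and their influence graph\\
\hline
\end{tabular}
\end{center}

\end{document}
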